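\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\rbr}[1]{\left(#1\right)}

\title{A Short Proof for Efficient Active Learning of Halfspaces\\ with Massart and Tsybakov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the label complexity bounds of \citet{zl21} for efficient active learning of homogeneous halfspaces under well-behaved distributions. It covers all three of their noise conditions, including the near-optimal bound $\tilde O\big(\frac{d}{(1-2\eta)^2}\polylog\frac1\epsilon\big)$ for $\eta$-Massart noise. We replace their algorithm by one run of a normalized Perceptron. The analysis consists of two lemmas and imports only the Hoeffding--Azuma inequality. Under $(A,\alpha)$-Tsybakov noise it also lowers the exponent of $\frac1\epsilon$ from $\frac{2-2\alpha}{2\alpha-1}$ to $\frac{4-4\alpha}{3\alpha-1}$, and it applies to all $\alpha>\frac13$.
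\end{abstract}

\section{Introduction}

An active learner sees unlabeled examples cheaply and pays only for the labels it requests. For halfspaces, requesting labels near the current decision boundary can save an exponential factor over passive learning. The difficulty is to keep this saving, and a polynomial running time, when the labels are noisy.

Two standard noise models are the following. Let $D$ be a distribution on $\RR^d\times\{-1,+1\}$, let $w^\star$ be a unit vector, and write $\eta(x)=\PP(y\ne\sign\inner{w^\star}{x}\mid x)$.

\begin{definition}[Massart noise condition; \citealp{mn06}]
For $\eta\in[0,\frac12)$, we say that $D$ has \emph{$\eta$-Massart noise} when $\eta(x)\le\eta$ everywhere.
\end{definition}

\begin{definition}[Tsybakov noise condition; \citealp{t04}]
For $A>0$ and $\alpha\in(0,1]$, we say that $D$ has \emph{$(A,\alpha)$-Tsybakov noise} when $\PP(\frac12-\eta(x)\le t)\le At^{\frac{\alpha}{1-\alpha}}$ for $0\le t<\frac12$. At $\alpha=1$ the right side is read as $0$.
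\end{definition}

\citet{zl21} proved that, for well-behaved unlabeled distributions (Definition~\ref{def:wb}), an efficient active learner reaches excess error $\epsilon$ with probability $1-\delta$ using
\begin{equation}\label{eq:zl}
\tilde O\Big(\tfrac{d}{(1-2\eta)^2}\polylog\tfrac1\epsilon\Big),\quad
\tilde O\Big(d\big(1+A^{\frac{2-2\alpha}{\alpha(2\alpha-1)}}+(\tfrac A\epsilon)^{\frac{2-2\alpha}{2\alpha-1}}\big)\Big),\quad
\tilde O\Big(d\big(1+B^{-\frac2\alpha}+B^{-2}\epsilon^{-\frac{2-2\alpha}{\alpha}}\big)\Big)
\end{equation}
labels. The three bounds are for Massart noise, Tsybakov noise with $\alpha>\frac12$, and $(B,\alpha)$-geometric Tsybakov noise (Definition~\ref{def:gtnc}), respectively.

Their proof uses a regret inequality to bound the time average of a proximity function, and this function cannot distinguish $w$ from $-w$. To extract a classifier they use epochs, two aggregation rules, independent restarts and a validation stage. The validation in turn needs lower bounds on excess error under each noise condition. This raises two questions:
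\begin{enumerate}
\item Can the last iterate of a single run achieve \eqref{eq:zl}?
\item Can one calculation serve all three noise conditions?
\end{enumerate}

\paragraph{Our results.} Both answers are yes. Theorem~\ref{thm:main} gives every bound in \eqref{eq:zl}, with the same assumptions, oracles and prior knowledge. The change of algorithm is part of the simplification: we prove the guarantees for Algorithm~\ref{alg:main} below and do not reanalyze the original procedure. Two of the bounds also improve:
\begin{enumerate}
\item under Tsybakov noise, $\tilde O\big(d(1+(A/\epsilon)^{\frac{4-4\alpha}{3\alpha-1}})\big)$ labels suffice for every $\alpha\in(\frac13,1]$;
\item under geometric Tsybakov noise, the term $B^{-2/\alpha}$ disappears.
\end{enumerate}

\paragraph{Techniques.} We summarize the noise by one number $\gamma$, which plays the role of $1-2\eta$. A comparison of planar rectangles shows that each query pushes the iterate toward $w^\star$ with strength $\tilde\Omega(\gamma)$ (Lemma~\ref{lem:query}). We then fix radii $\rho_t$ that shrink geometrically from $1$ to the target accuracy, and take steps proportional to $\rho_t$. The ratio $\|w_t-w^\star\|^2/\rho_t^2$ has no upward drift while it lies between $2$ and $3$, and its fluctuation over the whole run is too small to cross that interval (Lemma~\ref{lem:conv}). So it suffices to start the ratio at $2$ or below. This only asks for an acute initial angle, which a sum of signed examples provides.

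\section{Related work}

\paragraph{Active Perceptron algorithms.} Querying in a band around the current boundary goes back to \citet{dkm05} and \citet{bbz07}. \citet{yz17} obtain the near-optimal Massart bound for the uniform distribution on the sphere. They too follow the last iterate from an acute start by a martingale argument, but they work in epochs and rely on spherical symmetry. The regret-based analysis originates with \citet{zsa20}. Our starting vector is the averaging estimator \citep{s99}, which \citet{zsa20} use as the first of two initialization stages.

\paragraph{Nonconvex optimization under Massart and Tsybakov noise.} Our update direction and the rectangle comparison in Lemma~\ref{lem:query} are due to \citet{dktz20}, who use them for passive learning with Massart noise. \citet{lz24} adapt that approach to active learning with Tsybakov noise. The threshold $\alpha>\frac13$, and the powers of $\epsilon$ in our bandwidth and in $\gamma$, already appear in their work. Both papers use the comparison to lower bound the \emph{norm} of a gradient, search for a stationary point of a smooth loss, and then select among candidates. In \citet{lz24} this costs $\tilde O(d\,\epsilon^{-\frac{8-6\alpha}{3\alpha-1}})$ labels. We use the \emph{direction} of the gradient, which makes smoothing and selection unnecessary.

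\paragraph{Geometrically decaying step sizes.} Such schedules are classical for sharp optimization problems \citep{g77}; \citet{ddc19} treat stochastic nonconvex ones. For halfspaces with Gaussian marginals, descent on the sphere with an inductive bound on the angle is used by \citet{dktz22} under adversarial noise and by \citet{ddkwz23} under random classification noise. \citet{wzd26} propose gradient alignment as a general principle for optimization on the sphere. The ingredients of our algorithm are therefore known. Our contribution is to combine them so that a single induction, with one label per step, proves all of \eqref{eq:zl} and the sharper Tsybakov bound.

\section{Preliminaries}

Let $d\ge2$. The learner may draw examples $x$ from the marginal $D_X$ and request, for any of them, a label drawn from $D_{Y\mid X=x}$. We write $h_w(x)=\sign\inner wx$ and $\err(h_w,D)=\PP_D(h_w(x)\neq y)$. Norms are Euclidean. As in \citet{zl21}, the learner knows the noise parameters and the constants in the next definition.

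\begin{definition}[Well-behaved distributions; \citealp{dkktz20}]\label{def:wb}
We call $D_X$ \emph{$(2,L,R,U,\beta)$-well-behaved} when two properties hold. First, for all orthonormal $u,v$, the pair $(\inner ux,\inner vx)$ has a density that is at most $U$ on $\RR^2$ and at least $L$ on the disc of radius $R$ about the origin. Second, $\PP(|\inner ux|\ge t)\le e^{1-t/\beta}$ for all unit $u$ and all $t>0$.
\end{definition}

\begin{definition}[Geometric Tsybakov noise condition]\label{def:gtnc}
For $B>0$ and $\alpha\in(0,1]$, we say that $D$ has \emph{$(B,\alpha)$-geometric Tsybakov noise} when $\frac12-\eta(x)\ge\min\big(\frac12,B|\inner{w^\star}{x}|^{\frac{1-\alpha}{\alpha}}\big)$ everywhere.
\end{definition}

Here and in \eqref{eq:zl}, asymptotic notation treats $L,R,U,\beta,\alpha$ as constants, and $\tilde O$ hides polylogarithmic factors in $d$, $1/\epsilon$, $1/\delta$ and the noise parameters. \emph{We assume $R=3$ and $U\ge1$.} This loses nothing, because $U$ may be enlarged, and replacing $x$ by $3x/R$ preserves all predictions while changing $L,U,\beta,B$ by constant factors. Note that $L\le U$.

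Put $m(x)=1-2\eta(x)$. Under each of the three noise conditions, almost surely,
\[
0\le m(x)\le1\qquad\text{and}\qquad \EE[y\mid x]=m(x)\sign\inner{w^\star}{x}.
\]
The one result we import is the maximal form of the Hoeffding--Azuma inequality \citep{h63}; see also \citet[Appendix A]{cl06}.

\begin{fact}\label{fact:ha}
Let $X_1,\dots,X_T$ be adapted to a filtration, with $|X_t|\le c$, and let $\EE_{t-1}$ denote expectation given the past. Then $M_t=\sum_{i\le t}(X_i-\EE_{i-1}X_i)$ satisfies
$\PP(\max_{t\le T}|M_t|\ge a)\le2\exp\big(-\frac{a^2}{2Tc^2}\big)$ for every $a>0$.
\end{fact}

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} aims to come within distance $\sqrt3\,r$ of $w^\star$, where
\[
r=\min\rbr{\frac14,\frac{\epsilon}{8UH^2}},\qquad H=\beta\ln\frac{2e}{\epsilon}.
\]
It uses one bandwidth, $b=\frac r4\sqrt{\gamma L/U}$, throughout. The noise condition enters only through $\gamma\in(0,1]$:
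\begin{enumerate}
\item for $\eta$-Massart noise, $\gamma=1-2\eta$;
\item for $(A,\alpha)$-Tsybakov noise with $\alpha>\frac13$, $\gamma=\min\big(\frac12,(c_0r/A)^{\frac{2-2\alpha}{3\alpha-1}}\big)$, where $c_0=\frac L4\sqrt{L/U}$;
\item for $(B,\alpha)$-geometric Tsybakov noise, $\gamma=\min\big(1,2B(r/4)^{\frac{1-\alpha}{\alpha}}\big)$.
\end{enumerate}
Appendix~\ref{app:params} specifies the number of steps $T=\tilde O(d/\gamma^2)$ and the step size $\lambda$, together with a truncation level $G=\tilde O(1)$ and a drift $\mu=\tilde\Omega(\gamma)$.

For $w$ a unit vector or zero, let $D_w$ be $D$ conditioned on the band $S_w=\{x:|\inner wx|\le b\}$. In particular $D_0=D$. A sample from $D_w$ costs one label: draw unlabeled examples until one lies in $S_w$, and query that one.

\begin{algorithm}[h]
\caption{Normalized Perceptron with geometrically decaying steps}\label{alg:main}
\begin{algorithmic}[1]
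\STATE Draw $(x'_1,y'_1),\dots,(x'_T,y'_T)$ from $D_0$.
\STATE Let $w_0$ be the unit vector along $\sum_i y'_ix'_i$ (any unit vector if the sum is zero).
\FOR{$t=1,\dots,T$}
\STATE Draw $(x_t,y_t)$ from $D_{w_{t-1}}$, and set $g_t=y_t\big(x_t-\inner{w_{t-1}}{x_t}w_{t-1}\big)$.
\STATE Let $w_t$ be the unit vector along $w_{t-1}+\lambda\rho_tg_t$, where $\rho_t=r^{t/T}$.
\ENDFOR
\RETURN $w_T$.
\end{algorithmic}
\end{algorithm}

\subsection{A single query and its guarantees}

Given a unit vector $w$, write
\begin{equation}\label{eq:dec}
w^\star=w\cos\theta+v\sin\theta,\qquad \theta\in[0,\pi],\quad \|v\|=1,\quad v\perp w.
\end{equation}
For $w=0$ take $\theta=\frac\pi2$ and $v=w^\star$. In both cases $v$ is the direction in which $w$ should move. We measure the progress offered by an example $(x,y)$ by
\[
Z=y\inner vx\,\ind\big(|\inner vx|\le G\big).
\]

\begin{lemma}\label{lem:query}
Let $w$ be a unit vector or zero.
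\begin{enumerate}
\item We have $\PP(x\in S_w)\ge Lb$, and $\PP_{D_w}(|\inner ux|>G)\le\frac{\delta}{4(d+1)T}$ for every unit vector $u$.
\item If $\sin\theta\ge r/2$, then $\EE_{D_w}Z\ge\mu$.
\end{enumerate}
\end{lemma}

Inside the band, $\inner vx$ and $\inner{w^\star}{x}$ have the same sign except in a small central rectangle. So only that rectangle can contribute negatively to $\EE Z$. Appendix~\ref{app:query} gives the proof.

\subsection{The iteration and its guarantees}

\begin{lemma}\label{lem:conv}
With probability at least $1-\delta$, we have $\|w_t-w^\star\|\le\sqrt3\,\rho_t$ for all $t=0,\dots,T$.
\end{lemma}

Lemma~\ref{lem:query} promises no progress near $w^\star$ or near $-w^\star$. Near $w^\star$ none is needed. The iterates never approach $-w^\star$, because the bound being proved keeps their angle with $w^\star$ at most $2\pi/3$. Appendix~\ref{app:conv} gives the proof.

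\section{Performance guarantees}

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$, let $D_X$ be well-behaved, and let $D$ obey one of the noise conditions below. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies $\err(h_{w_T},D)-\err(h_{w^\star},D)\le\epsilon$. The number of labels it requests is:
\begin{enumerate}
\item $\tilde O\big(\frac{d}{(1-2\eta)^2}\polylog\frac1\epsilon\big)$ under $\eta$-Massart noise;
\item $\tilde O\big(d\big(1+(\frac A\epsilon)^{\frac{4-4\alpha}{3\alpha-1}}\big)\big)$ under $(A,\alpha)$-Tsybakov noise with $\alpha\in(\frac13,1]$;
\item $\tilde O\big(d\big(1+B^{-2}\epsilon^{-\frac{2-2\alpha}{\alpha}}\big)\big)$ under $(B,\alpha)$-geometric Tsybakov noise with $\alpha\in(0,1]$.
\end{enumerate}
\end{theorem}

These bounds imply \eqref{eq:zl}. For the first and third this is immediate. For the second, $\alpha\in(\frac12,1]$ gives $3\alpha-1\ge2(2\alpha-1)>0$, and hence $(\frac A\epsilon)^{\frac{4-4\alpha}{3\alpha-1}}\le1+(\frac A\epsilon)^{\frac{2-2\alpha}{2\alpha-1}}$. The new exponent is below the passive learning exponent $2-\alpha$ for all $\alpha>\frac23$, whereas the exponent in \eqref{eq:zl} requires $\alpha>0.719\ldots$

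\begin{remark}[Unlabeled examples and running time]
By Lemma~\ref{lem:query}, a query needs more than $k$ unlabeled draws with probability at most $e^{-Lbk}$. The algorithm therefore draws $\tilde O(T/b)=\tilde O(d\,\epsilon^{-1}\gamma^{-5/2})$ examples, both in expectation and with probability $1-\delta$. It spends $O(d)$ arithmetic operations on each.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

The algorithm requests exactly $2T=\tilde O(d/\gamma^2)$ labels. Since $1/r=\tilde O(1/\epsilon)$, the three choices of $\gamma$ give the three bounds.

By Lemma~\ref{lem:conv}, $\|w_T-w^\star\|\le\sqrt3\,r$ with probability at least $1-\delta$. Suppose so, and apply \eqref{eq:dec} to $w=w_T$. Then $\sin\theta\le\sqrt3\,r$ and $\cos\theta\ge1-\frac32r^2\ge\frac{\sqrt3}{2}$, so $\tan\theta\le2r$. Put $z_1=\inner{w_T}{x}$ and $z_2=\inner vx$. The classifiers $h_{w_T}$ and $h_{w^\star}$ can disagree only where $|z_1|\le2r|z_2|$. The part of this region with $|z_2|\le H$ has area $4rH^2$. Hence
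\[
\err(h_{w_T},D)-\err(h_{w^\star},D)\le\PP\big(h_{w_T}(x)\ne h_{w^\star}(x)\big)\le4UrH^2+e^{1-H/\beta}\le\epsilon.
\]
This proves the theorem. \qed

\section{Conclusions and open problems}

One run of a normalized Perceptron meets the guarantees in the main theorem of \citet{zl21}. We have not treated their separate extension to sparse halfspaces, which uses mirror descent, and it would be useful to have an equally short proof of it. Under Tsybakov noise, our argument does not reach $\alpha\le\frac13$, nor the exponent $2-2\alpha$ that inefficient active learners attain \citep{bl13}.

\begin{thebibliography}{99}

\bibitem[Balcan et~al.(2007)]{bbz07}
M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. In \emph{COLT}, 2007.

\bibitem[Balcan and Long(2013)]{bl13}
M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. In \emph{COLT}, 2013.

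\bibitem[Cesa-Bianchi and Lugosi(2006)]{cl06}
N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Dasgupta et~al.(2005)]{dkm05}
S. Dasgupta, A. T. Kalai, and C. Monteleoni. Analysis of perceptron-based active learning. In \emph{COLT}, 2005.

\bibitem[Davis et~al.(2019)]{ddc19}
D. Davis, D. Drusvyatskiy, and V. Charisopoulos. Stochastic algorithms with geometric step decay converge linearly on sharp functions. arXiv:1907.09547, 2019.

\bibitem[Diakonikolas et~al.(2020a)]{dkktz20}
I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. A polynomial time algorithm for learning halfspaces with Tsybakov noise. arXiv:2010.01705, 2020.

\bibitem[Diakonikolas et~al.(2020b)]{dktz20}
I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. In \emph{COLT}, 2020. arXiv:2002.05632.

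\bibitem[Diakonikolas et~al.(2022)]{dktz22}
I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning general halfspaces with adversarial label noise via online gradient descent. In \emph{ICML}, 2022.

\bibitem[Diakonikolas et~al.(2023)]{ddkwz23}
I. Diakonikolas, J. Diakonikolas, D. M. Kane, P. Wang, and N. Zarifis. Near-optimal bounds for learning Gaussian halfspaces with random classification noise. In \emph{NeurIPS}, 2023. arXiv:2307.08438.

\bibitem[Goffin(1977)]{g77}
J.-L. Goffin. On convergence rates of subgradient optimization methods. \emph{Mathematical Programming}, 13:329--347, 1977.

\bibitem[Hoeffding(1963)]{h63}
W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Li and Zhang(2024)]{lz24}
Y. Li and C. Zhang. Efficient active learning halfspaces with Tsybakov noise: A non-convex optimization approach. In \emph{AISTATS}, 2024. arXiv:2310.15411.

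\bibitem[Massart and N\'ed\'elec(2006)]{mn06}
P. Massart and \'E. N\'ed\'elec. Risk bounds for statistical learning. \emph{Annals of Statistics}, 34:2326--2366, 2006.

\bibitem[Servedio(1999)]{s99}
R. Servedio. On PAC learning using Winnow, Perceptron, and a Perceptron-like algorithm. In \emph{COLT}, 1999.

\bibitem[Tsybakov(2004)]{t04}
A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. \emph{Annals of Statistics}, 32:135--166, 2004.

\bibitem[Wang et~al.(2026)]{wzd26}
P. Wang, N. Zarifis, and J. Diakonikolas. Efficient optimization on the Euclidean sphere: Riemannian gradient alignment as a unifying principle. arXiv:2609.07723, 2026.

\bibitem[Yan and Zhang(2017)]{yz17}
S. Yan and C. Zhang. Revisiting Perceptron: Efficient and label-optimal learning of halfspaces. In \emph{NeurIPS}, 2017. arXiv:1702.05581.

\bibitem[Zhang and Li(2021)]{zl21}
C. Zhang and Y. Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. In \emph{COLT}, 2021. arXiv:2102.05312.

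\bibitem[Zhang et~al.(2020)]{zsa20}
C. Zhang, J. Shen, and P. Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. In \emph{NeurIPS}, 2020. arXiv:2002.04840.

\end{thebibliography}

\appendix

\section{Precise settings of parameters}\label{app:params}

Let $\ell=\ln\frac1r>1$, and set
\[
\mu=\frac{\gamma L}{4UG},\qquad
T=\Big\lceil10^5\Big(\frac{G\ell}{\mu}\Big)^2\Big(d+\ln\frac8\delta\Big)\Big\rceil,\qquad
\lambda=\frac{16\ell}{\mu T},
\]
where $G$ is the least integer $G\ge2$ for which
\begin{equation}\label{eq:G}
\frac{e^{1-G/\beta}}{Lb}\le\frac{\delta}{4(d+1)T}.
\end{equation}
Since $T$ grows like $G^4$, condition \eqref{eq:G} holds once $e^{G/\beta}/G^4$ exceeds a fixed polynomial in $\frac{d}{\gamma\epsilon\delta}$. Thus $G=O(\ln\frac{d}{\gamma\epsilon\delta})$ and $T=\tilde O(d/\gamma^2)$. The definitions give
\begin{equation}\label{eq:small}
\mu\le1,\qquad \frac\ell T\le10^{-5},\qquad T\lambda^2G^2\Big(d+\ln\frac8\delta\Big)\le\frac{256}{10^5}<\frac1{300}.
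\end{equation}

Besides $m\ge0$, the only property of the noise that we use is
\begin{equation}\label{eq:noise}
\PP\big(m(x)<\gamma\ \text{ and }\ |\inner{w^\star}{x}|\ge r/4\big)\le Lb.
\end{equation}
Under Massart or geometric Tsybakov noise, this event is empty by the choice of $\gamma$. Under Tsybakov noise, apply the definition with $t=\gamma/2$. For $\alpha=1$ the event has probability zero, and for $\frac13<\alpha<1$,
\[
\PP(m(x)<\gamma)\le A\gamma^{\frac{\alpha}{1-\alpha}}=A\gamma^{\frac{3\alpha-1}{2-2\alpha}}\sqrt\gamma\le c_0r\sqrt\gamma=Lb.
\]

\section{Proof of Lemma~\ref{lem:query}}\label{app:query}

\begin{proof}
First let $w$ be a unit vector, and put $z_1=\inner wx$ and $z_2=\inner vx$. The set $Q=\{|z_1|\le b,\ 1\le|z_2|\le2\}$ has area $4b$ and lies in the disc of radius $3$, so $\PP(S_w)\ge\PP(Q)\ge4Lb$. Conditioning on $S_w$ therefore multiplies probabilities by at most $1/(Lb)$. Item~1 follows from the tail bound and \eqref{eq:G}. It also follows for $w=0$, whose band $\RR^d$ contains every other band.

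For item~2 with $w$ a unit vector, we have
\[
\EE[Z\mid x]=m(x)\,\sign(z_1\cos\theta+z_2\sin\theta)\,z_2\,\ind(|z_2|\le G).
\]
Let $a=2b/r=\frac12\sqrt{\gamma L/U}<1$, and split the band in two.
\begin{enumerate}
\item[(a)] Where $|z_2|\le a$, we have $\EE[Z\mid x]\ge-|z_2|$. This part contributes at least $-U\cdot2b\cdot a^2=-\frac12\gamma Lb$ to $\EE_D[Z\ind(x\in S_w)]$.
\item[(b)] Where $|z_2|>a$, we have $|z_2|\sin\theta>b\ge|z_1|$, so $\EE[Z\mid x]=m(x)|z_2|\ind(|z_2|\le G)\ge0$. This part contains $Q$, on which $\EE[Z\mid x]\ge m(x)$ and $|\inner{w^\star}{x}|\ge\frac r2-b\ge\frac r4$. By \eqref{eq:noise}, it contributes at least $\gamma(\PP(Q)-Lb)\ge3\gamma Lb$.
\end{enumerate}
By item~1, at least half of the mass of the band has $|z_2|\le G$, so $\PP(S_w)\le2\cdot4UbG$. Therefore
\[
\EE_{D_w}Z\ge\frac{2\gamma Lb}{8UbG}=\mu.
\]

Finally let $w=0$, so that $z_2=\inner{w^\star}{x}$ and $\EE[Z\mid x]=m(x)|z_2|\ind(|z_2|\le G)\ge0$. Let $z_1$ be the coordinate along any unit vector orthogonal to $w^\star$. The set $\{|z_1|\le1,\ 1\le|z_2|\le2\}$ has mass at least $4L$, so \eqref{eq:noise} gives $\EE_DZ\ge\gamma(4L-Lb)\ge\gamma L\ge\mu$.
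\end{proof}

\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}

\begin{proof}
Let $\theta_t$ and $Z_t$ be the values of $\theta$ and $Z$ for $w=w_{t-1}$ and the example $(x_t,y_t)$. Let $Z'_i$ be the value of $Z$ for $w=0$ and $(x'_i,y'_i)$. Define
\[
\Phi_t=\frac{\|w_t-w^\star\|^2}{\rho_t^2},\qquad
X_t=2\lambda\,\frac{\sin\theta_t}{\rho_t}\,Z_t\,\ind(\Phi_{t-1}\le3),\qquad
M_t=\sum_{i=1}^t(X_i-\EE_{i-1}X_i).
\]
We must show that $\Phi_t\le3$ for all $t$.

Suppose $\Phi_{t-1}\le3$. Then $\Delta=\|w_{t-1}-w^\star\|$ is at most $\sqrt3$, so $\sin\theta_t=\Delta\sqrt{1-\Delta^2/4}$ lies in $[\Delta/2,\Delta]$. It follows that $\sin\theta_t/\rho_t\le\sqrt3\,e^{\ell/T}\le2$. If also $\Phi_{t-1}>2$, then $\sin\theta_t\ge\rho_t/2\ge r/2$, and item~2 of Lemma~\ref{lem:query} applies. Hence
\begin{equation}\label{eq:X}
|X_t|\le4\lambda G\ \text{ always},\qquad \EE_{t-1}X_t\ge\lambda\mu\ \text{ when }2<\Phi_{t-1}\le3.
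\end{equation}

With probability at least $1-\delta$, the following three events all occur.
\begin{enumerate}
\item[(i)] Each of the $2T$ queried examples has $\|x\|_\infty\le G$ and $|\inner vx|\le G$, for the $v$ of its query. By item~1 of Lemma~\ref{lem:query} and a union bound, this fails with probability at most $\delta/2$.
\item[(ii)] $\sum_iZ'_i>0$. As $|Z'_i|\le G$ and $\EE Z'_i\ge\mu$, Fact~\ref{fact:ha} bounds the failure probability by $2\exp\big(-\frac{T\mu^2}{2G^2}\big)\le\delta/4$.
\item[(iii)] $|M_t|\le\frac13$ for all $t$. By Fact~\ref{fact:ha}, \eqref{eq:X} and \eqref{eq:small}, the failure probability is at most $2\exp\big(-\frac{1}{288T\lambda^2G^2}\big)\le\delta/4$.
\end{enumerate}
Fix an outcome in which they do; the rest of the argument is deterministic. We show by induction that
\[
\Phi_t+M_t\le\tfrac83,
\]
which by (iii) implies $\Phi_t\le3$.

\paragraph{Base case.} By (i) and (ii), $\inner{w^\star}{\sum_iy'_ix'_i}=\sum_iZ'_i>0$. So $\Phi_0=2-2\inner{w_0}{w^\star}<2$, while $M_0=0$.

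\paragraph{Inductive case.} Assume the claim for $t-1$, so that $\Phi_{t-1}\le3$. Since $g_t\perp w_{t-1}$, the vector $w_{t-1}+\lambda\rho_tg_t$ has norm at least $1$. Normalizing it is thus a projection onto the unit ball, which cannot increase its distance to $w^\star$. By \eqref{eq:dec} and (i), $\inner{g_t}{w^\star}=Z_t\sin\theta_t$ and $\|g_t\|^2\le dG^2$. Therefore
\[
\|w_t-w^\star\|^2\le\|w_{t-1}-w^\star\|^2-2\lambda\rho_tZ_t\sin\theta_t+\lambda^2\rho_t^2dG^2.
\]
Divide by $\rho_t^2$. By \eqref{eq:small}, $e^{2\ell/T}\le1+4\ell/T$ and $\lambda^2dG^2\le\ell/T$, so
\[
\Phi_t\le e^{2\ell/T}\Phi_{t-1}+\lambda^2dG^2-X_t\le\Phi_{t-1}+\frac{13\ell}{T}-X_t\le\Phi_{t-1}+\lambda\mu-X_t.
\]
If $\Phi_{t-1}\le2$, then \eqref{eq:X} and \eqref{eq:small} give $\Phi_t\le2+5\lambda G\le\frac73$, and the claim follows from (iii). If $\Phi_{t-1}>2$, then \eqref{eq:X} gives $\lambda\mu-X_t\le\EE_{t-1}X_t-X_t=M_{t-1}-M_t$, and so $\Phi_t+M_t\le\Phi_{t-1}+M_{t-1}\le\frac83$.
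\end{proof}

\end{document}
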